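# HOW SELDOM CAN AN AGENT MEASURE ITS GRADIENT? DIMENSION-FREE LIMITS OF DETERMINISTIC EVENT-TRIGGERED RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

This paper studies how many gradient measurements each agent needs in resource allocation with strongly convex costs and Lipschitz gradients. We consider all deterministic algorithms, with arbitrary triggering rules and unrestricted communication, whose worst-case guarantees do not depend on the number of resources. For a prescribed exponential convergence rate, we determine the least measurement frequency of each agent exactly. A periodic algorithm lets all agents work simultaneously at 5/4 times their least frequencies. They can all work at exactly their least frequencies if and only if there are two agents and both have the same difference between the Lipschitz and strong convexity constants. When the resource constraint is an inequality, we find the optimal rate for any number of agents and any frequencies, and periodic measurement attains it.

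Keywords: distributed optimization, event-triggered strategy, resource allocation, oracle complexity

Classification: 90C25, 90C60, 93A14

## 1. INTRODUCTION

In distributed resource allocation, agents with private costs divide a common resource by exchanging messages [17]. Event-triggered strategies have been widely used to save messages in this problem (see [11, 15]). Yu, Deng, Zhou and Zeng [18] pointed out that measuring a gradient has a cost of its own. They gave each agent a separate trigger for it, aiming at exponential convergence with a positive, agent-dependent time between measurements. This raises the question of how long these times can be.

Complexity theory gives a partial answer. For one function with condition number $\kappa$, the best dimension-free convergence factor per gradient is $1-\kappa^{-1/2}$. It is attained in [12, 14], and the lower bound is due to Drori and Taylor [2]. The same factor was recently attained for composite problems [13]. For coupled constraints, the optimal number of synchronous gradient rounds of span algorithms is known up to a constant factor [16]. All these results evaluate the whole gradient at once. Separate counts for two terms or two blocks are obtained, up to constant factors, in [3, 5], and nonuniform sampling gives separate expected counts for randomized coordinate methods [1]. We know of no published result that gives the exact measurement cost of an agent when the agents use different clocks.

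Let the cost of agent $i$ be $\omega_i$-strongly convex with a $\theta_i$-Lipschitz gradient, where $\theta_i>\omega_i$, and put

$$h_i=\Big(\sum_{j\ne i}\frac1{\omega_j}\Big)^{-1},\qquad \eta_i=-\ln\Big(1-\sqrt{\frac{\omega_i+h_i}{\theta_i+h_i}}\Big),\qquad \eta_i^0=-\ln\Big(1-\sqrt{\frac{\omega_i}{\theta_i}}\Big).\tag{1}$$

We consider deterministic algorithms with unrestricted communication and worst-case error $O(e^{-\gamma t})$, uniformly in the number of resources. Our contributions are the following.

(i) Compared with [18], which analyzes one trigger, we treat all triggers. The least possible measurement frequency of agent $i$ is exactly $\gamma/\eta_i$.

(ii) Compared with [13, 16], the agents need not measure together. Periodic measurement at the frequencies $\frac54\gamma/\eta_i$ suffices for all agents at once. Thus no trigger improves the worst-case exponent of periodic measurement by more than 25%. The frequencies $\gamma/\eta_i^0$, which depend only on local constants, also suffice.

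(iii) The individual limits conflict, an effect with no counterpart in [2]. The frequencies $\gamma/\eta_i$ suffice simultaneously if and only if there are two agents and $\theta_1-\omega_1=\theta_2-\omega_2$.

(iv) For an inequality resource constraint, the optimal exponent at frequencies $\nu_i$ is exactly $\min_i\nu_i\eta_i^0$. This exponent is attainable for every closed convex feasible set. The synchronous method of [13], after rescaling the variables, guarantees $(\min_i\nu_i)(\min_i\eta_i^0)$, which can be smaller by an arbitrarily large factor.

Section 2 formulates the problem. Section 3 gives the algorithms, and Section 4 proves the lower bounds and the main theorem. Section 5 contains two examples, and Section 6 concludes.

Notations: $\|\cdot\|$ is the Euclidean norm, $1_m$ is the vector of $m$ ones, $\operatorname{conv}$ is the convex hull, and $P_\Omega$ is the projection onto a closed convex set $\Omega$. The positive constants $c,C$ may change from line to line. They never depend on the time, the dimension $m$ or the instance.

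## 2. PRELIMINARIES AND PROBLEM STATEMENT

### 2.1. Problem statement

There are $N\ge2$ agents on an undirected graph $\mathcal G$. Agent $i$ has a cost $f_i:\mathbb R^m\to\mathbb R$ and a resource vector $d_i\in\mathbb R^m$. The problem of [18] is

$$\min F(x)=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nd_i.\tag{2}$$

We also consider the version with a componentwise inequality,

$$\min F(x)\quad\text{subject to}\quad\sum_{i=1}^Nx_i\le\sum_{i=1}^Nd_i.\tag{3}$$

**Assumption 2.1.** The graph $\mathcal G$ is connected, and messages can be relayed without delay.

**Assumption 2.2.** Each $f_i$ is $\omega_i$-strongly convex and has a $\theta_i$-Lipschitz gradient, with known constants $0<\omega_i<\theta_i$.

The solution $x^*$ is unique. We take the origin as the initial guess and call an instance *normalized* if $\|x^*\|^2+\|\nabla F(x^*)\|^2\le1$.

A *measurement* by agent $i$ returns $f_i(\xi)$ and $\nabla f_i(\xi)$ at a chosen point $\xi$. An *algorithm* selects the time, the agent and the point of each measurement, and produces an output $x(t)$. These choices are deterministic and may depend in any way on $d$ and on the earlier answers of all agents. Let $n_i(t)$ count the measurements of agent $i$ in $[0,t]$.

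**Definition 2.3.** The exponent $\gamma$ is *achievable at the frequencies* $\nu\in(0,\infty)^N$ if for every $m$ there is an algorithm such that, on all normalized instances,

$$\|x(t)-x^*\|\le Ce^{-\gamma t},\qquad n_i(t)\le\nu_it+o(t),\quad i=1,\dots,N.\tag{4}$$

Here $C$ and $o(t)$ are independent of $m$ and of the instance. The supremum of the achievable exponents is $\gamma^*(\nu)$.

We shall compare $\gamma^*(\nu)$ with

$$\Gamma=\min_i\nu_i\eta_i,\qquad\Gamma_0=\min_i\nu_i\eta_i^0.$$

**Remark 2.4.** The class of algorithms includes that of [18], which measures at the current state. The algorithms below measure at auxiliary points and do not use function values.

### 2.2. Auxiliary inequalities

Put $L_i=\theta_i-\omega_i$ and $\bar\omega_i=\omega_i+h_i$. For an allocation $x_i$ and a price $\lambda$, both vectors or both scalars, define

$$u_i=\lambda-\omega_ix_i,\qquad w_i=x_i-\frac{u_i}{L_i},\qquad M_i=-u_i^Tw_i=\frac{\|u_i\|^2}{L_i}-u_i^Tx_i.\tag{5}$$

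**Lemma 2.5.** If $v\in\mathbb R^N$ and $\sum_jv_j=0$, then

$$\bar\omega_iv_i^2\le\sum_j\omega_jv_j^2\ \text{ for each } i,\qquad \sum_j\bar\omega_jv_j^2\le2\sum_j\omega_jv_j^2.\tag{6}$$

P r o o f. The Cauchy–Schwarz inequality gives $h_iv_i^2\le\sum_{j\ne i}\omega_jv_j^2$, which is the first claim. The second claim says that $\sum_j(\omega_j-h_j)v_j^2\ge0$.

Let $\omega_1$ be the smallest $\omega_j$. For $j>1$ we have $h_j\le\omega_1\le\omega_j$ and $h_1\le\omega_j$. If $h_1\le\omega_1$, every term is nonnegative. Otherwise,

$$\sum_{j>1}(\omega_j-h_j)v_j^2\ge\Big(1-\frac{\omega_1}{h_1}\Big)\sum_{j>1}\omega_jv_j^2\ge(h_1-\omega_1)v_1^2.\qquad\square$$

For $\delta>0$ and $\rho=e^{-\delta}$, define

$$\mu_i(\delta)=\frac{L_i(1-\rho)^2}{\rho(2-\rho)}=\frac{4L_i\sinh^2(\delta/2)}{2-e^{-\delta}}.\tag{7}$$

**Lemma 2.6.** The function $\mu_i$ is increasing, $\mu_i(\eta_i^0)=\omega_i$, and $\mu_i(\eta_i)=\bar\omega_i$. For $0<s\le1$,

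$$\mu_i(s\eta_i)\le s^{7/4}\bar\omega_i,\qquad L_i\sinh^2(s\eta_i/2)<\tfrac12s^2\bar\omega_i.\tag{8}$$

P r o o f. If $\rho=1-\sqrt q$, then (7) equals $L_iq/(1-q)$, which gives the two values. Since $2e^\delta\ge2+2\delta+\delta^2\ge1+4\delta$,

$$\frac{\delta\mu_i'(\delta)}{\mu_i(\delta)}=\delta\coth\frac\delta2-\frac{\delta}{2e^\delta-1}\ge\frac74.$$

This proves monotonicity and the first bound. The second follows from $\sinh(s\eta_i/2)\le s\sinh(\eta_i/2)$ and (7). □

## 3. DISTRIBUTED OPTIMIZATION ALGORITHM

Fix $\gamma>0$ and numbers $\tau_i$ with $0<\gamma\tau_i\le\eta_i$. Agent $i$ measures at times $0=t_{i0}<t_{i1}<\cdots$, which tend to infinity and satisfy $t_{i(k+1)}-t_{ik}\le\tau_i$. Define

$$\rho_i=e^{-\gamma\tau_i},\qquad A_i^k=e^{2\gamma t_{ik}}/\rho_i,\qquad A_i^{-1}=0.$$

Between $t_{ik}$ and $t_{i(k+1)}$, put $a_i(t)=A_i^ke^{-2\gamma t}$. Then $a_i(t)\in[\rho_i,1/\rho_i]$.

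Let $\xi_i^k$ be the point measured at $t_{ik}$, and let $u_i^k,w_i^k$ be the values of (5) at the pair $(\xi_i^k,\nabla f_i(\xi_i^k))$. After this measurement, agent $i$ holds the quadratic function

$$\Phi_i(x_i,\lambda)=-\sum_{l=0}^k(u_i^l-u_i)^T\big[A_i^l(w_i^l-w_i)-A_i^{l-1}(w_i^{l-1}-w_i)\big],\tag{9}$$

where $u_i,w_i$ are evaluated at $(x_i,\lambda)$. Its part of degree two is $A_i^kM_i$.

The algorithm for (2) starts from $\xi_i^0=0$ and is given by

$$(\hat x,\hat\lambda)=\arg\min\Big\{\sum_i\Phi_i(x_i,\lambda):\ \sum_ix_i=\sum_id_i,\ \lambda\in\mathbb R^m\Big\},\tag{10}$$

$$A_i^k\xi_i^k=(A_i^k-A_i^{k-1})\hat x_i+A_i^{k-1}\Big(w_i^{k-1}+\frac{\hat\lambda-\omega_i\hat x_i}{L_i}\Big),\qquad k\ge1.\tag{11}$$

In (11), the estimates are those held just before $t_{ik}$. The output is $\hat x(t)$, which is always feasible.

**Remark 3.1.** Communication is needed only at measurement times. Introduce a multiplier $z$ for the constraint in (10). The function $\Phi_i$ is strictly convex in $x_i$, so agent $i$ can form $\min_{x_i}\{\Phi_i+z^T(x_i-d_i)\}$. Up to a constant, this quadratic in $(\lambda,z)$ is described by three scalars and two vectors.

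Every agent stores the network sums of these coefficients. From them it computes the stationary point in $(\lambda,z)$, and then its own $\hat x_i$. After a measurement, the measuring agent sends the change of its $2m+3$ coefficients along a spanning tree, using $N-1$ messages.

The analysis tracks how much strong convexity each agent uses. Define the *load* of agent $i$ at time $t>0$ by

$$\ell_i(t)=\begin{cases}\mu_i(\gamma\tau_i),&\text{if agent } i \text{ measures at } t,\\ L_i(a_i(t)-1)^2/(4a_i(t)),&\text{otherwise.}\end{cases}$$

For $a\in[\rho_i,1/\rho_i]$,

$$\frac{L_i(a-1)^2}{4a}\le L_i\sinh^2\frac{\gamma\tau_i}2<\frac12\mu_i(\gamma\tau_i)\le\frac12\bar\omega_i.\tag{12}$$

The load of an idle agent vanishes when its last measurement was exactly $\tau_i/2$ ago.

**Lemma 3.2.** Under Assumption 2.2, the following hold for each agent, whose index is omitted.

(a) $\Phi(x,\nabla f(x))\le0$ for every $x$.

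(b) For $a>0$,

$$aM+\lambda^Tx=\Big(\omega-\frac{L(a-1)^2}{4a}\Big)\|x\|^2+\frac aL\Big\|u-\frac{L(a-1)}{2a}x\Big\|^2.\tag{13}$$

(c) Let $\xi^k$ be given by (11) for an arbitrary pair $(\hat x,\hat\lambda)$. Let $I(x,\lambda)$ be the term added to $\Phi$ at $t=t_k$, and put $a=A^{k-1}e^{-2\gamma t}$, $\tilde x=x-\hat x$, $\tilde\lambda=\lambda-\hat\lambda$. Then

$$e^{-2\gamma t}I(x,\lambda)+aM(\tilde x,\tilde\lambda)+\tilde\lambda^T\tilde x\ge(\omega-\mu(\gamma\tau))\|\tilde x\|^2.\tag{14}$$

P r o o f. Part (a) is the weighted off-by-one inequality of [6], and we include its proof. The function $g=f-\frac\omega2\|\cdot\|^2$ is convex with an $L$-Lipschitz gradient. By [8, Theorem 2.1.5],

$$g(x')\ge g(x)+u^T(x'-x)+\frac{\|u'-u\|^2}{2L},\qquad u=\nabla g(x),\quad u'=\nabla g(x').$$

With $\phi=g(x)-\|u\|^2/(2L)$, this reads $\phi'\ge\phi+u^T(w'-w)$. Hence the numbers $D^l=\phi^l-\phi-u^T(w^l-w)$ are nonnegative, and

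$$(u^l-u)^T(w^l-w)\ge D^l,\qquad (u^l-u)^T(w^l-w^{l-1})\ge D^l-D^{l-1}.$$

Multiply these inequalities by $A^l-A^{l-1}$ and $A^{l-1}$, respectively, and sum over $l$. This gives $-\Phi\ge A^kD^k\ge0$.

Part (b) follows from $\lambda=u+\omega x$ by completing the square.

For (c), let $\tilde u=\tilde\lambda-\omega\tilde x$ and $b=(A^k-A^{k-1})\tilde x+A^{k-1}\tilde u/L$. By (11) and $w^k=\xi^k-u^k/L$, the bracket in (9) with $l=k$ equals $-A^k(u^k-u)/L-b$. Thus

$$I=\frac{A^k}L\|u^k-u\|^2+(u^k-u)^Tb\ge-\frac L{4A^k}\|b\|^2.$$

Writing $\mu=\mu(\gamma\tau)$, it remains to prove that

$$Q(a)=aM(\tilde x,\tilde\lambda)+\tilde u^T\tilde x+\mu\|\tilde x\|^2-\frac{L\rho}4\Big\|\Big(\frac1\rho-a\Big)\tilde x+\frac aL\tilde u\Big\|^2$$

is nonnegative on $[\rho,1/\rho]$. Since $Q$ is concave in $a$, it suffices to check the endpoints.

At $a=\rho$, the coefficients of $\|\tilde u\|^2$, $\tilde u^T\tilde x$ and $\|\tilde x\|^2$ are

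$$\frac{\rho(4-\rho^2)}{4L},\qquad\frac{(2+\rho)(1-\rho)^2}2,\qquad\frac{\mu(2+\rho)(1-\rho)^2}4.$$

Therefore $Q(\rho)=\frac{\rho(4-\rho^2)}{4L}\|\tilde u+\mu\tilde x\|^2\ge0$. At the other endpoint,

$$Q(1/\rho)=\frac{3\|\tilde u\|^2}{4L\rho}-\frac{1-\rho}\rho\tilde u^T\tilde x+\mu\|\tilde x\|^2\ge\Big(\mu-\frac{L(1-\rho)^2}{3\rho}\Big)\|\tilde x\|^2\ge0.\qquad\square$$

The next proof keeps the minimum of a sum of indefinite quadratics from decreasing. This idea comes from estimate sequences [8] and $H^\infty$ filtering [4].

**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold. Suppose that at every measurement time $t>0$,

$$\sum_i\ell_i(t)v_i^2\le\sum_i\omega_iv_i^2\quad\text{for all } v\in\mathbb R^N \text{ with }\sum_iv_i=0.\tag{15}$$

Then (9)–(11) is well defined, and $\|\hat x(t)-x^*\|\le Ce^{-\gamma t}$ on every normalized instance of (2).

P r o o f. Write $\Phi=\sum_i\Phi_i$, and let $V(t)$ be the minimum in (10).

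*Step 1: Positive definiteness.* On the subspace $\sum_ix_i=0$, the degree-two part of $e^{-2\gamma t}\Phi$ equals $\sum_i(a_iM_i+\lambda^Tx_i)$. By (13), (12) and (6), it is positive if $x\ne0$. It is also positive if $x=0$ and $\lambda\ne0$.

The $a_i$ range over compact intervals, and the form is the same in each of the $m$ coordinates. Hence it is at least $c(\|x\|^2+\|\lambda\|^2)$. In particular, (10) has a unique solution.

*Step 2: Monotonicity of $V$.* Suppose that the agents in a set $S$ measure at time $t$. For a feasible pair $(x,\lambda)$, let $(\tilde x,\tilde\lambda)$ be its difference from the old minimizer, so that $\sum_i\tilde x_i=0$. The new function satisfies

$$\begin{aligned}\Phi(x,\lambda)&=V(t^-)+e^{2\gamma t}\sum_i\big(a_i(t^-)M_i(\tilde x_i,\tilde\lambda)+\tilde\lambda^T\tilde x_i\big)+\sum_{i\in S}I_i(x_i,\lambda)\\&\ge V(t^-)+e^{2\gamma t}\sum_i(\omega_i-\ell_i(t))\|\tilde x_i\|^2\ \ge\ V(t^-).\end{aligned}$$

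Here we used (14) for $i\in S$, (13) for $i\notin S$, and then (15).

*Step 3: The error bound.* Initially $\Phi=\sum_i\rho_i^{-1}M_i(x_i,\lambda-\nabla f_i(0))$. Thus $V(0)$ is a quadratic form in $\nabla F(0)$ and $\sum_id_i$, the same in each coordinate. Both vectors are bounded on normalized instances, so $V(0)\ge-C$.

At the solution, all gradients $\nabla f_i(x_i^*)$ equal one vector $\lambda^*$. Lemma 3.2(a) and Steps 1 and 2 give

$$ce^{2\gamma t}\|\hat x(t)-x^*\|^2\le\Phi(x^*,\lambda^*)-V(t)\le-V(0)\le C.\qquad\square$$

We call a schedule *periodic* if all gaps of agent $i$ after the first equal $\tau_i$.

**Corollary 3.4.** Under Assumptions 2.1 and 2.2, the following exponents are achievable for (2) at the frequencies $\nu$, with periodic schedules:

(a) $\Gamma_0$;

(b) $\frac45\Gamma$;

(c) $\Gamma$, if some agent $i$ satisfies $\nu_j\ge\lceil3\eta_i/(2\eta_j)\rceil\,\nu_i$ for all $j\ne i$;

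(d) $\Gamma$, if $N=2$ and $L_1=L_2$.

P r o o f. We verify (15) in each case.

(a) Take $\tau_i=1/\nu_i$. The load of agent $i$ is at most $\mu_i(\eta_i^0)=\omega_i$.

(b) Take $\tau_i=1/\nu_i$. Choose the times $t_{i1}\in(0,\tau_i]$ successively so that no two agents measure at the same positive time. Each choice excludes only countably many values. By (8) and $0.8^{7/4}<0.68$, the measuring agent $i$ has load at most $0.68\bar\omega_i$, and every other agent $j$ has load at most $0.32\bar\omega_j$. By (6),

$$\sum_j\ell_jv_j^2\le0.36\,\bar\omega_iv_i^2+0.32\sum_j\bar\omega_jv_j^2\le\sum_j\omega_jv_j^2.$$

(c) Here $\Gamma=\nu_i\eta_i$. For $j\ne i$ and $k\ge1$, take

$$\tau_i=\frac1{\nu_i},\qquad\tau_j=\frac{\tau_i}{\lceil3\eta_i/(2\eta_j)\rceil},\qquad t_{ik}=k\tau_i,\qquad t_{jk}=\Big(k-\frac12\Big)\tau_j.$$

When agent $i$ measures, its load is $\bar\omega_i$ and all other loads vanish, so the first inequality in (6) applies. At the other times, every agent $j$, including $i$, has load at most $\bar\omega_j/2$. For idle agents this is (12). For measuring agents it follows from (8), since $\gamma\tau_j\le\frac23\eta_j$ and $(2/3)^{7/4}<1/2$. The second inequality in (6) then applies.

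(d) Here $\bar\omega_1=\bar\omega_2$, so $\eta_1=\eta_2$. Take $\tau_1=\tau_2=\tau=1/\min_i\nu_i$, $t_{1k}=k\tau$ and $t_{2k}=(k-\frac12)\tau$. Whenever one agent measures, the load of the other vanishes. □

The exponent $\Gamma_0$ does not require a linear constraint. Let $\Omega\subseteq\mathbb R^{Nm}$ be a known nonempty closed convex set, and put $y^0=P_\Omega(0)$. Each agent now has its own price $\lambda_i$, and $(\hat x_i,\hat\lambda_i)$ is the unconstrained minimizer of

$$\Psi_i=\Phi_i(x_i,\lambda_i)+(\lambda_i-y_i^0)^T(x_i-y_i^0)+\int_0^t2\gamma e^{2\gamma s}(\lambda_i-z_i(s))^T(x_i-y_i(s))\,ds,\tag{16}$$

where

$$y=P_\Omega(\hat x-\hat\lambda),\qquad z=y-\hat x+\hat\lambda.\tag{17}$$

Measurements follow (11) with $\hat\lambda_i$ in place of $\hat\lambda$, and the output is $y(t)$. This variant evaluates the projection, and hence communicates, continuously.

**Theorem 3.5.** Let Assumptions 2.1 and 2.2 hold, and let $\gamma\tau_i\le\eta_i^0$ for all $i$. Then $\|y(t)-x^*\|\le Ce^{-\gamma t}$ on every normalized instance of $\min_\Omega F$. In particular, $\Gamma_0$ is achievable for (3) with a periodic schedule.

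P r o o f. The degree-two part of $\Psi_i$ is $e^{2\gamma t}(a_iM_i+\lambda_i^Tx_i)$. Since $\mu_i(\gamma\tau_i)\le\omega_i$, relations (12) and (13) bound it below by $ce^{2\gamma t}(\|x_i\|^2+\|\lambda_i\|^2)$. Between measurements, the linear coefficients of the $\Psi_i$ therefore solve a differential equation with a Lipschitz right-hand side. So the algorithm is well defined.

Let $V=\sum_i\min\Psi_i$. By (14), $V$ does not decrease at a measurement. Between measurements,

$$\dot V=2\gamma e^{2\gamma t}(\hat\lambda-z)^T(\hat x-y)=2\gamma e^{2\gamma t}\|\hat x-y\|^2\ge0.$$

Also $V(0)\ge-C$, because $\|y^0\|\le\|x^*\|$ and $\nabla F(0)$ is bounded.

Put $\lambda^*=\nabla F(x^*)$. The vectors $-\lambda^*$, $-z(s)$ and $-y^0$ are normal to $\Omega$ at $x^*$, $y(s)$ and $y^0$, respectively. Hence

$$(\lambda^*-z(s))^T(x^*-y(s))\le0,\qquad(\lambda^*-y^0)^T(x^*-y^0)\le0.$$

With Lemma 3.2(a), this gives $\sum_i\Psi_i(x_i^*,\lambda_i^*)\le0$. As in Step 3 above, $\|\hat x-x^*\|+\|\hat\lambda-\lambda^*\|\le Ce^{-\gamma t}$. Finally, $x^*=P_\Omega(x^*-\lambda^*)$ and $P_\Omega$ is nonexpansive. □

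## 4. LOWER BOUNDS AND THE OPTIMAL EXPONENT

We build the costs while the algorithm runs, following the resisting oracle method of [7]. The costs are maxima of quadratics of the type used by Drori and Taylor [2] for one function. To handle several agents measuring in an unknown order, we give each agent a positive *budget* $G_j$, which can be traded between agents.

A *move* is a pair $(x,\lambda)\in\mathbb R^N\times\mathbb R$. It must satisfy $\sum_jx_j=0$ for problem (2), and $\lambda=0$ for problem (3). A move defines scalars $u_j,w_j,M_j$ by (5). It is *legal for agent $i$* if $M_j<G_j$ for all $j$ and $G_i<L_iw_i^2$. Playing it when agent $i$ measures changes the budgets to

$$G_i^+=(G_i-M_i)\Big(1-\frac{G_i}{L_iw_i^2}\Big),\qquad G_j^+=G_j-M_j\quad(j\ne i).\tag{18}$$

These are again positive. A *strategy* assigns a legal move to every pair $(G,i)$.

**Lemma 4.1.** There is $G_0>0$, depending only on $N$ and the constants $\omega_j,\theta_j$, with the following property. Fix a strategy, and start all budgets at $G_0$. Consider a deterministic procedure that makes at most $m/2$ measurements. Then there is a normalized instance satisfying Assumption 2.2 on which, for every $l$,

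$$\|\xi^l-x^*_{i_l}\|\ge|x^l_{i_l}|.$$

Here the $l$th measurement is made by agent $i_l$ at $\xi^l$, and $(x^l,\lambda^l)$ is the $l$th move of the strategy for the order $i_1,i_2,\dots$

P r o o f. Take $d_j=0$ for (2) and $d_j=1_m$ for (3). Let $G^l$ be the budgets before move $l$. In this proof, $u_j^l,w_j^l,M_j^l$ are the scalars of move $l$.

*Step 1: The answers.* At measurement $l$, choose a unit vector $e_l$ orthogonal to $\xi^1,\dots,\xi^l$ and to $e_1,\dots,e_{l-1}$. With $i=i_l$, put

$$U^l=\sum_{r<l}u_i^re_r-\frac{G_i^l}{w_i^l}e_l,\qquad K_i^l=\operatorname{conv}\{U^r:r\le l,\ i_r=i\}.$$

For a compact convex set $K$ and a vector $w$, define

$$f_i[K,w](\xi)=\frac{\omega_i}2\|\xi\|^2+\max_{v\in K}\Big\{v^T(\xi-w)-\frac{\|v\|^2}{2L_i}\Big\}.\tag{19}$$

The maximum is convex in $\xi$, and its gradient is the maximizer $P_K(L_i(\xi-w))$, see [9]. Hence (19) satisfies Assumption 2.2. We answer measurement $l$ with the value and gradient of $f_i[K_i^l,\sum_{r\le l}w_i^re_r]$ at $\xi^l$.

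*Step 2: The instance.* Suppose that the procedure stops after $n$ measurements. Put

$$(x_j^*,\lambda^*,u_j^*,w_j^*)=\sum_{l=1}^n(x_j^le_l,\ \lambda^le_l,\ u_j^le_l,\ w_j^le_l).$$

Let $K_j$ be the convex hull of $u_j^*$ and all $U^l$ with $i_l=j$, and set $f_j=f_j[K_j,w_j^*]$. Since $L_j(x_j^*-w_j^*)=u_j^*\in K_j$, we have $\nabla f_j(x_j^*)=\lambda^*$ for every $j$.

*Step 3: Consistency of the answers.* Fix an agent $i$, and put $c^r=G_i^r+\sum_{s<r}M_i^s$. By (18), $c^{r+1}=c^r$ if $i_r\ne i$, and

$$c^r-c^{r+1}=\frac{G_i^r(G_i^r-M_i^r)}{L_i(w_i^r)^2}>0\quad\text{if } i_r=i.\tag{20}$$

Moreover,

$$-(w_i^*)^TU^r=c^r\ \text{ if } i_r=i,\qquad-(w_i^*)^Tu_i^*=\sum_sM_i^s<c^{n+1}.\tag{21}$$

Let $i_l=i$, and let $v\in K_i^l$ be the maximizer used in answer $l$. On $K_i^l$, replacing $\sum_{r\le l}w_i^re_r$ by $w_i^*$ does not change the expression maximized in (19). Thus $p=\xi^l-w_i^*-v/L_i$ satisfies $p^T(U-v)\le0$ for all $U\in K_i^l$.

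Now let $U$ be $u_i^*$ or a point $U^r$ with $r>l$ and $i_r=i$. The vector $U-U^l$ lies in the span of $e_l,\dots,e_n$, so it is orthogonal to $\xi^l$. Its $e_l$-component is $(G_i^l-M_i^l)/w_i^l$. The vector $v$ lies in the span of $e_1,\dots,e_l$, and its $e_l$-component is $-\alpha G_i^l/w_i^l$ for some $\alpha\in[0,1]$. By (20) and (21),

$$p^T(U-U^l)\le c^{l+1}-c^l+\alpha(c^l-c^{l+1})\le0.$$

Adding $p^T(U^l-v)\le0$ gives $p^T(U-v)\le0$. So $v$ is also the maximizer over $K_i$, and answer $l$ is correct for $f_i$.

*Step 4: Normalization.* Every move has $\lambda\sum_jx_j=0$. Therefore

$$\sum_jM_j=\sum_j\Big(\omega_jx_j^2+\frac{u_j^2}{L_j}\Big)\ge c\,(\|x\|^2+N\lambda^2).$$

By (20) and (21), $\sum_lM_j^l<G_0$ for every $j$. Hence $\|x^*\|^2+\|\nabla F(x^*)\|^2\le NG_0/c$, which is at most one for small $G_0$.

For (2), $x^*$ is feasible and its gradients agree. For (3), $x^*$ is feasible because $\|x^*\|\le1$, and $\nabla F(x^*)=0$. In both cases the optimality conditions [10] show that $x^*$ is the solution. Finally, $e_l^T(x_{i_l}^*-\xi^l)=x_{i_l}^l$. □

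We can now state the main result.

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold, and let $\gamma^*(\nu)$ be the optimal deterministic, dimension-free exponent of Definition 2.3. For problem (2):

(a) $\max\{\frac45\Gamma,\Gamma_0\}\le\gamma^*(\nu)\le\Gamma$ for every $\nu$.

(b) $\gamma^*(\nu)=\Gamma$ if some agent $i$ satisfies $\nu_j\ge\lceil3\eta_i/(2\eta_j)\rceil\,\nu_i$ for all $j\ne i$.

(c) If $N=2$ and $\theta_1-\omega_1=\theta_2-\omega_2$, then $\gamma^*(\nu)=\Gamma$ for every $\nu$. In every other case there is $\varepsilon>0$, independent of $\nu$, such that

$$\gamma^*(\nu)\le\frac1N\sum_i(\eta_i-\varepsilon)\nu_i.\tag{22}$$

In that case $\gamma^*(\nu)<\Gamma$ whenever $\nu_1\eta_1=\dots=\nu_N\eta_N$.

For problem (3):

(d) $\gamma^*(\nu)=\Gamma_0$ for every $\nu$.

P r o o f. Corollary 3.4 and Theorem 3.5 give all the achievability claims. We prove the upper bounds on $\gamma^*$ in four steps.

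*Step 1: The basic move.* Consider (2). Put $q_i=\bar\omega_i/(L_i+\bar\omega_i)$ and $r_i=1-\sqrt{q_i}=e^{-\eta_i}$. When agent $i$ measures, play

$$x_i=s:=(1-q_i)\Big(\frac{G_i}{L_i\sqrt{q_i}}\Big)^{1/2},\qquad\lambda=-h_is,\qquad x_j=\frac\lambda{\omega_j}\quad(j\ne i).\tag{23}$$

Then $\sum_jx_j=0$, and $u_j=M_j=0$ for $j\ne i$. For agent $i$,

$$w_i=\frac s{1-q_i},\qquad u_i=-q_iL_iw_i,\qquad\frac{M_i}{G_i}=\frac{G_i}{L_iw_i^2}=\sqrt{q_i}.$$

So the move is legal. It multiplies $G_i$ by $r_i^2$ and leaves the other budgets unchanged. For (3), use the same move with $h_i$ replaced by zero, which replaces $\eta_i$ by $\eta_i^0$.

*Step 2: From budgets to errors.* Suppose that (4) holds. Consider any strategy that always gives the measuring agent the value $x_i=s$ of (23). Fix $t$, and let the integer $n$ exceed the bound on $\sum_in_i(t)$ in (4). Take $m=2n+2$.

Run the algorithm up to time $t$, stopping earlier if it makes $n$ measurements. Then append one measurement at $x_i(t)$ by an agent $i$ with the largest budget. Lemma 4.1 supplies a normalized instance for this procedure. On it the earlier stop cannot occur, by (4). The appended measurement gives

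$$Ce^{-2\gamma t}\ge\|x(t)-x^*\|^2\ge c\max_jG_j,\tag{24}$$

where $G$ denotes the budgets at time $t$.

With basic moves only, $G_j=G_0e^{-2\eta_jn_j(t)}$. Letting $t\to\infty$ in (24) gives $\gamma\le\nu_j\eta_j$ for every $j$. For (3), it gives $\gamma\le\nu_j\eta_j^0$. This proves (a), (b), (d) and the first claim of (c).

*Step 3: Trading budgets.* Choose $j\ne i$ and a small real $\zeta$, and put $\Delta=\zeta r_iG_i/s$. Modify (23) to

$$x_i=s,\qquad\lambda=-h_is+\Delta,\qquad x_j=\frac\lambda{\omega_j}-\frac\Delta{h_i},\qquad x_k=\frac\lambda{\omega_k}\quad(k\ne i,j).$$

The allocations still sum to zero, and $M_k=0$ for $k\ne i,j$. Since $u_j=\omega_j\Delta/h_i$, we have $M_j=s\Delta+O(\Delta^2)$. Differentiating (18) at $\Delta=0$ gives

$$\frac{dG_i^+}{d\Delta}=r_i\Big(w_i-\frac{u_i}{L_i}\Big)-\frac{2r_iG_i^2}{L_i^2w_i^3}=r_iw_i(1+q_i-2q_i)=r_is.$$

With $R=r_iG_i/G_j$, it follows that

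$$G_i^+=r_i^2G_i\big(1+\zeta+O(\zeta^2)\big),\qquad G_j^+=G_j\big(1-R(\zeta+O(\zeta^2))\big).\tag{25}$$

The move is proportional to $\sqrt{G_i}$, so the $O$-terms do not depend on the budgets.

Fix $\sigma>0$. Call the measurement of agent $i$ *balanced* if

$$|\ln G_j-\ln G_i+\eta_i|<\sigma\quad\text{for all } j\ne i.\tag{26}$$

At a balanced measurement, play the basic move. Otherwise, choose $j$ violating (26), so that $R\le e^{-\sigma}$ or $R\ge e^\sigma$. Play $\zeta=\zeta_0$ in the first case and $\zeta=-\zeta_0$ in the second, where $\zeta_0>0$ is small and fixed.

By (25), the ratio $G_i^+G_j^+/(r_i^2G_iG_j)$ is at least

$$1+(1-e^{-\sigma})\zeta_0-O(\zeta_0^2)\qquad\text{or}\qquad1+(e^\sigma-1)\zeta_0-O(\zeta_0^2),$$

respectively. For small $\zeta_0$, both are at least $e^{4\varepsilon}$ for some $\varepsilon\in(0,\min_k\eta_k)$. The move is legal: $G_j^+>0$ by (25), and the two conditions on agent $i$ hold by continuity.

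Thus $\sum_k\ln G_k$ changes by $-2\eta_i$ at a balanced measurement, and by at least $-2\eta_i+4\varepsilon$ at any other.

*Step 4: Two consecutive measurements are not both balanced.* If $N\ge3$, take $\sigma=\frac13\min_k\eta_k$. If $N=2$ and $L_1\ne L_2$, then $\eta_1\ne\eta_2$, and we take $\sigma=\frac13\min\{\eta_1,\eta_2,|\eta_1-\eta_2|\}$. After a balanced measurement of agent $i$, the new budgets satisfy

$$|\ln G_j-\ln G_i-\eta_i|<\sigma\quad\text{for all } j\ne i.\tag{27}$$

Suppose that the next measurement, by agent $k$, is also balanced.

- If $k=i$, then (26) and (27) give $\eta_i<\sigma$.
- If $k\ne i$ and $N=2$, they give $|\eta_1-\eta_2|<2\sigma$.
- If $k\ne i$ and $N\ge3$, take a third agent $j$. Then $|\ln G_j-\ln G_k|<2\sigma$ by (27), and (26) for agent $k$ gives $\eta_k<3\sigma$.

Each conclusion contradicts the choice of $\sigma$. Hence at least $(\sum_kn_k(t)-1)/2$ measurements up to time $t$ are unbalanced, and

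$$N\max_k\ln G_k\ge\sum_k\ln G_k\ge N\ln G_0-2\varepsilon-2\sum_k(\eta_k-\varepsilon)n_k(t).$$

Substituting into (24) and letting $t\to\infty$ proves (22). □

**Remark 4.3.** By part (a) and Corollary 3.4(c), the least frequency of agent $i$ compatible with the exponent $\gamma$ in (2) is exactly $\gamma/\eta_i$. The bounds of Step 2 can also be deduced from [2] by making all other costs quadratic. That reduction cannot give (22), which needs the costs of several agents to be built together.

**Remark 4.4.** Let $\epsilon_N=\max_i\omega_i^{-1}/\sum_j\omega_j^{-1}$. Then $\omega_i/\bar\omega_i\ge1-\epsilon_N$, and Lemma 2.6 gives $\Gamma_0\ge(1-\epsilon_N)^{4/7}\Gamma$. If the $\omega_i$ have bounded ratios, it follows that $\gamma^*(\nu)=(1-O(1/N))\Gamma$ for (2), uniformly in $\nu$ and in the $\theta_i$.

## 5. EXAMPLES

**Example 5.1.** Consider (2) with $N=100$, $\omega_i=1$ for all $i$, $\theta_1=10^4$ and $\theta_i=4$ for $i>1$. For $\gamma=1$, formula (1) gives the following numbers of measurements per unit time, after rounding.

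| | Agent 1 | Each other agent | Network |
|---|---|---|---|
| Necessary, $1/\eta_i$ | 99.00 | 1.435 | 241.05 |
| Sufficient simultaneously, $1/\eta_i^0$ | 99.50 | 1.443 | 242.33 |

Within Definition 2.3, no triggering rule can save even 0.6% of the network frequency of the periodic algorithm. The guarantee of the synchronous method [13] requires about 9950 measurements per unit time.

**Example 5.2.** We have not compared our constants with those of [18], because Theorem 3.4 there needs a correction. Its measurement threshold contains $\alpha\beta_1$ times the disagreement between the last sampled allocations. This term does not vanish when the optimal allocations differ.

Take two agents joined by an edge of weight one, $m=1$, and

$$f_i(x_i)=\tfrac12(x_i-d_i-1)^2,\qquad|d_1-d_2|\ge\frac2{\alpha\beta_1}.$$

The solution is $x_i^*=d_i$. Start algorithm (2) of [18], in its notation, from $x_i(0)=d_i+1$ and $y_i(0)=z_i(0)=0$. The stored gradients are zero, and the coupling terms vanish by symmetry. Hence

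$$x_i(t)=d_i+\cos t,\qquad y_i(t)=\sin t,\qquad z_i(t)=0.$$

The measurement error never exceeds 2, so no further gradient is measured and $x(t)$ does not converge. None of our proofs uses that theorem.

## 6. CONCLUSIONS

For deterministic algorithms with dimension-free guarantees and unrestricted communication, we have found the least gradient measurement frequency of each agent. Under the equality constraint, all agents can come within a factor 5/4 of their limits together, and they can reach them together only in one two-agent case. Under the inequality constraint, periodic measurement is exactly optimal at all frequencies.

For the equality constraint, the exact value of $\gamma^*(\nu)$ at general frequencies remains open. So does the question of whether state-dependent triggering gains anything within the remaining gap. Randomized algorithms, a fixed small number of resources and limited communication are not covered by our results.
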